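# Necessary and Sufficient Conditions for the Structural Representation of Marginal Policy Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the marginal policy effect (MPE) in a nonseparable model has the structural representation of Wang, Zhang and Zhang (2025). Under size restrictions weaker than theirs, we give a condition that is necessary and sufficient for the representation to hold for all Hadamard-differentiable functionals. No joint density is required, and the structural function may jump. For monotone or light-tailed responses, the condition is uniform continuity of the density-weighted average structural derivative, together with Zygmund smoothness of the outcome distribution of every response type. We find the exact tail threshold for this simplification. Beyond it, the representation can hold for a policy and fail for its reversal.

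## 1 Introduction

This paper asks when the *marginal policy effect* (MPE) can be written in terms of structural derivatives. The parameter was developed by Firpo et al. (2009), Rothe (2012) and Martínez-Iriarte et al. (2024). Theorem 1 of Wang, Zhang and Zhang (2025), henceforth WZZ, expresses it as a Hadamard derivative applied to an outcome-conditioned average of structural derivatives. That theorem assumes a smooth structural function and a dominated, continuous joint density for the outcome and its derivative. These conditions are only sufficient. They exclude constant coefficients, finitely many response types and threshold responses.

The first contribution is a necessary and sufficient condition. We keep weakened forms of the domination and remainder bounds of WZZ and drop their continuity requirements. The representation then holds if and only if two explicit expectations converge. The result applies at a single outcome level, on any set of levels, and on the whole line. It allows jumps in the structural function and extends to vector outcomes. It shows that the *value* of the MPE involves only the conditional mean of the structural derivative, while the *validity* of the formula depends on its whole conditional distribution.

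The second contribution is a real-variable form of the condition: each response type must have asymptotically equal mass in adjacent narrow outcome bins. This form is exact for two-sided policy changes. For the one-sided changes of WZZ, it is exact throughout a tail class if and only if a logarithmic integral diverges.

The closest earlier results give sufficient conditions. They include Hoderlein and Mammen (2007) and Sasaki (2015) for conditional quantiles, and Gouriéroux et al. (2000), Tasche (2001) and Hong (2009) for quantile sensitivities. Pesenti et al. (2025) obtain jump terms in discontinuous models. Mossino and Temam (1981) differentiate rearrangements in a weak sense. Aussedat (2026) and Arroyo-Rabasa et al. (2026) study small displacements of measures in transport metrics, which do not control the distribution function at a given point. We know of no earlier converse in the uniform norm.

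Several ideas in the proofs are borrowed. The laws of $Y+tV$ form a Radon transform of the law of $(Y,V)$, as in random coefficient models (Beran et al., 1996; Hoderlein et al., 2010). In those models, light tails can compensate for limited regressor variation (Masten, 2018; Gaillac and Gautier, 2022). We apply this viewpoint to rescaled limits of the joint law, in the manner of tangent measures (Preiss, 1987). The smoothness class and its link to analytic functions come from Zygmund (1945). The logarithmic integral is the one in Krein's condition for the moment problem.

Section 2 sets out the parameter, and Section 3 states the assumptions and main theorems. Section 4 draws consequences for identification, and Section 5 concludes. All proofs are in the Supplementary Appendix.

## 2 Target Parameter

The outcome $Y$ and the policy variable $D$ are real-valued. Write $\ell^\infty(S)$ for the bounded functions on $S\subseteq\mathbb R$ with the supremum norm.

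**Definition 1 (Policy and Marginal Policy Effect).** A policy is a family of maps $\pi_t$, $t\in[0,1]$, with $\pi_0(d)=d$. Let $Y^t$ be the outcome when $D$ is replaced by $\pi_t(D)$. For a functional $\Gamma$ with values in a normed space, the MPE is the limit, if it exists,
$$\theta_\Gamma:=\lim_{t\downarrow0}\frac{\Gamma(F_{Y^t})-\Gamma(F_Y)}{t}.$$

Recall that $\Gamma$ is *Hadamard-differentiable* at $F$ if $t_n^{-1}[\Gamma(F+t_nk_n)-\Gamma(F)]\to\Gamma'_F(k)$ whenever $t_n\downarrow0$ and $k_n\to k$, with $\Gamma'_F$ continuous and linear. Differentiability *tangentially* to a set restricts $k$ to that set. Put
$$h_t(y):=\frac{F_{Y^t}(y)-F_Y(y)}{t}.$$

**Definition 2 (Regular MPE).** The MPE is *regular on* a nonempty set $S\subseteq\mathbb R$, with value $\theta_{id}:S\to\mathbb R$, if for every $L<\infty$,
$$\sup_{y\in S,\ |\xi|\le L}\big|h_t(y+t\xi)-\theta_{id}(y)\big|\to0\qquad(t\downarrow0).$$

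Regularity lets the evaluation point move by $O(t)$, as a counterfactual quantile does. For $S=\mathbb R$, Theorem 1 shows that it is equivalent to the chain rule for all Hadamard-differentiable functionals.

## 3 Structural Interpretations

### 3.1 The Model and Its Assumptions

**Assumption S1.** For a measurable function $m$, covariates $X$ and unobservables $\varepsilon$,
$$Y=m(D,X,\varepsilon),\qquad Y^t=m(\pi_t(D),X,\varepsilon).$$
Almost surely, $m(\cdot,X,\varepsilon)$ is differentiable at $D$ and $\dot\pi(D):=\partial_t\pi_t(D)|_{t=0}$ exists.

We call $V:=\dot\pi(D)\,\partial_dm(D,X,\varepsilon)$ the *response*. Let $\tilde Y^t:=Y+tV$ and $R^t:=Y^t-\tilde Y^t$.

**Assumption R1 (Size).**

(a) $Y$ has a density $f_Y\le\bar f<\infty$. There is a nonincreasing $\bar g$ with $\bar G:=\int_0^\infty\bar g(u)\,du<\infty$ such that, for every $u>0$ and almost every $y$,
$$f_Y(y)\,\mathbb P\big[|V|>u\,\big|\,Y=y\big]\le\bar g(u).$$

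(b) For every $\eta>0$, $\ \sup_y\mathbb P\big[|\tilde Y^t-y|\le t,\ |R^t|>\eta t\big]=o(t)$.

(c) As $t\downarrow0$, the functions
$$J_t(y):=t^{-1}\,\mathbb E\big[\big(1\{Y^t\le y\}-1\{\tilde Y^t\le y\}\big)\,1\{|R^t|>t\}\big]$$
converge uniformly to a continuous function $J$.

The assumptions of WZZ imply Assumption R1. Their bound $f_{Y,V}(y,v)\le C|g(v)|$ gives (a) with $\bar g(u)=C\int_{|v|>u}|g|$. Their remainder condition,
$$\mathbb P\big[|R^t|\ge\eta t\big]=o(t)\quad\text{for every }\eta>0,\tag{1}$$
gives (b) and (c) with $J=0$. In general, $J(y)$ is the net rate at which jumps carry individuals below $y$.

**Example 1.** Let $\pi_t(d)=d+t$. Let $m=m_0$ for $d<T$ and $m=m_1$ for $d\ge T$, where $T=T(X,\varepsilon)\ne D$ almost surely. Suppose each $\partial_dm_j$ is bounded and Lipschitz in $d$, uniformly in the other arguments. Let $A_t=\{0<T-D\le t\}$. Suppose that $\mathbb P[A_t]/t\to p$, and that the law of $Y_j:=m_j(D,X,\varepsilon)$ given $A_t$ converges weakly to a continuous distribution function $F_j$.

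Off $A_t$ we have $R^t=O(t^2)$. On $A_t$ we have $\tilde Y^t=Y_0+O(t)$ and $Y^t=Y_1+O(t)$. Weak convergence to a continuous distribution function is uniform, so (b) and (c) hold with $J=p\,(F_1-F_0)$.

Any joint law of $(Y,V)$ can occur with $R^t=0$: take $\varepsilon=(Y,V,D)$, $m(d,x,e)=e_1+(d-e_3)e_2$ and $\pi_t(d)=d+t$. The later examples use this model.

### 3.2 Exact Structural Representation of the MPE

For $r>0$, $b>0$ and $i=\sqrt{-1}$, define
$$\lambda_r(y):=\frac{\mathbb E\big[V\,1\{|Y-y|\le r\}\big]}{2r},\qquad \Delta_r(y,b):=\mathbb E\left[\frac{V}{V+ib}\cdot\frac{r}{(Y-y+ir)^2}\right].$$
Consider two conditions on a set $S$, both as $r\downarrow0$.

- **C1.** $\lambda_r$ converges uniformly on $S$ to a function $\lambda$.
- **C2.** For every $b>0$, $\Delta_r(\cdot,b)\to0$ uniformly on $S$.

Condition C1 gives a pointwise meaning to $f_Y(y)\,\mathbb E[V|Y=y]$, and $\lambda$ agrees with any continuous version of that function. The kernel $r/(u+ir)^2$ in C2 integrates to zero in $u$. Thus $\Delta_r$ is a contrast that detects changes in the mix of responses at distances of order $r$ from $y$.

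**Theorem 1 (Exact Structural Representation of $\theta_\Gamma$).** *Let Assumptions S1 and R1 hold.*

*(i) The MPE is regular on $S$ if and only if C1 and C2 hold on $S$. In that case, for every $y\in S$,*
$$\theta_{id}(y)=-\lambda(y)+J(y)=-f_Y(y)\,\mathbb E\big[\dot\pi(D)\,\partial_dm(D,X,\varepsilon)\,\big|\,Y=y\big]+J(y).\tag{2}$$
*Moreover, $\theta_\Gamma=\Gamma'_{F_Y}(\theta_{id})$ for every $\Gamma$ that is Hadamard-differentiable at $F_Y$ on $\ell^\infty(S)$, tangentially to the uniformly continuous functions.*

*(ii) The following statements are equivalent.*

- *(a) There is a bounded function $\theta$ such that $\theta_\Gamma$ exists and equals $\Gamma'_{F_Y}(\theta)$ for every real-valued $\Gamma$ that is Hadamard-differentiable at $F_Y$ on $\ell^\infty(\mathbb R)$.*
- *(b) $h_t$ converges uniformly on $\mathbb R$.*
- *(c) $f_Y(\cdot)\,\mathbb E[V|Y=\cdot]$ has a uniformly continuous version, and C2 holds on $\mathbb R$.*

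*When they hold, the MPE is regular on $\mathbb R$ and $\theta$ is given by (2).*

Under the assumptions of WZZ, $\int a(v)f_{Y,V}(y,v)\,dv$ is bounded and continuous in $y$ for $a(v)=v$ and for $a(v)=v/(v+ib)$. Hence C1 and C2 hold on every compact set, and on $\mathbb R$ when $Y$ is bounded. Part (i) therefore contains their pointwise formula, and their functional formula on those sets.

**Remark 1.** For unbounded outcomes, the assumptions of WZZ do not give the functional formula on $\ell^\infty(\mathbb R)$, because their argument yields only pointwise convergence of $h_t$. Let $V$ be uniform on $[0,1]$ and independent of $Y$. Let $f_Y$ be positive, bounded and continuous, but not uniformly continuous. Their assumptions hold, but (c) fails, and hence so does (a).

The quantile case also has a converse. Write $Q_\tau$ for the quantile functional and $q_\tau=Q_\tau(F_Y)$.

**Corollary 1 (Exact Structural Representation of $\theta_Q$).** *Let Assumptions S1 and R1 hold, and let $F_Y$ have a derivative $f_Y(q_\tau)>0$ at $q_\tau$. The quotients $t^{-1}[Q_{\tau+tu}(F_{Y^t})-Q_{\tau+tu}(F_Y)]$, $u\in\mathbb R$, converge to a common finite limit if and only if C1 and C2 hold on $\{q_\tau\}$. The limit is*
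$$\theta_Q(\tau)=\lim_{r\downarrow0}\mathbb E\big[V\,\big|\,|Y-q_\tau|\le r\big]-\frac{J(q_\tau)}{f_Y(q_\tau)}.$$

**Example 2.** Let $Y$ be standard normal with density $\phi$. Let $V=0$ when $Y\le0$, and let $V=\pm1$ with equal probabilities when $Y>0$. The density is smooth and $\mathbb E[V|Y]=0$, so formula (2) predicts no effect. But $\Delta_r(0,b)\to-i\phi(0)/(1+b^2)$, so C2 fails. Indeed, for $-1\le\xi\le0$,
$$t^{-1}\big[F_{Y^t}(t\xi)-\tfrac12\big]\to\phi(0)\big[\xi+\tfrac12(1+\xi)\big].$$
The MPE on the median is therefore $-1/3$.

Now let $\mathbf Y^t\in\mathbb R^k$ be a vector outcome with response $\mathbf V$. For $\mathbf y\in\mathbb R^k$, put $Y_{\mathbf y}=\max_j(Y_j-y_j)$. Let $V_{\mathbf y}$ be the response of the first coordinate attaining this maximum.

**Corollary 2 (Vector Outcomes).** *Let each coordinate satisfy Assumptions S1 and R1(a) and condition (1). Suppose that, for $j\neq l$,*
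$$\sup_{\mathbf y}\mathbb P\big[|Y_j-y_j|\le t,\ |Y_l-y_l|\le t\big]=o(t).$$
*Then $(F_{\mathbf Y^t}-F_{\mathbf Y})/t$ converges uniformly to a uniformly continuous function if and only if the pairs $(Y_{\mathbf y},V_{\mathbf y})$ satisfy C1 and C2 at $0$, uniformly in $\mathbf y$. The limit at $\mathbf y$ is $-\lim_{r\downarrow0}(2r)^{-1}\mathbb E[V_{\mathbf y}1\{|Y_{\mathbf y}|\le r\}]$.*

### 3.3 Response Types and Policy Reversals

Let $\mathcal A$ be the set of bounded continuous $a:\mathbb R\to\mathbb R$ with $a(0)=0$. Each $a$ weights a group of response types. Define
$$N_r(y;a):=r^{-1}\,\mathbb E\big[a(V)\big(1\{y<Y\le y+r\}-1\{y-r<Y\le y\}\big)\big].$$

- **C3.** For every $a\in\mathcal A$ and $L<\infty$, $\ \sup_{y\in S,\,|\xi|\le L}|N_r(y+r\xi;a)|\to0$ as $r\downarrow0$.

For $S=\mathbb R$, this says that $F_a(y):=\mathbb E[a(V)1\{Y\le y\}]$ is *smooth in the sense of Zygmund*:
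$$F_a(y+r)-2F_a(y)+F_a(y-r)=o(r)\quad\text{uniformly in }y.$$
A *reversal* of the policy is any policy that satisfies Assumptions S1 and R1 and has response $-V$. The leading case is $D-t$ in place of $D+t$.

**Theorem 2 (Real Form of the Criterion).** *Let Assumptions S1 and R1 hold.*

*(i) C3 holds on $S$ if and only if C2 holds on $S$ for both $V$ and $-V$. Hence a policy and a reversal both have regular MPEs on $S$ if and only if C1 and C3 hold there.*

*(ii) Suppose that $V$ is bounded above or bounded below, or that*
$$\int_1^\infty\frac{\log\bar g(u)}{u^2}\,du=-\infty.\tag{3}$$
*Then C2 and C3 are equivalent. Hence the MPE is regular on $S$ if and only if C1 and C3 hold there.*

*(iii) For every nonincreasing integrable $\bar g$ that violates (3), some model satisfies Assumption R1 with this $\bar g$, has a regular MPE on $\mathbb R$, and violates C3 on $\{0\}$. The MPE of its reversal is not regular on $\{0\}$.*

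Part (ii) covers monotone responses and exponential tails. In these cases an abrupt change in the density of one response type cannot be offset by the other types. The threshold (3) admits tails of order $\exp(-u/\log u)$ and excludes tails of order $\exp(-u/\log^2u)$.

**Corollary 3 (Bounded Responses).** *Let Assumptions S1 and R1 hold with $V$ bounded. The statements in Theorem 1(ii) hold if and only if $f_Y(\cdot)\mathbb E[V|Y=\cdot]$ has a uniformly continuous version and $\mathbb E[V^n1\{Y\le\cdot\}]$ is Zygmund smooth for every $n\ge2$. No finite set of exponents suffices.*

Zygmund smoothness cannot be replaced by differentiability in these results.

**Example 3.** Let $Y$ be standard normal and $p(y)=\sin^2\sqrt{|\log|y||}$. Given $Y=y$, let $V=\pm1$ with probability $p(y)/2$ each, and $V=0$ otherwise. The function $p$ is continuous away from zero. Also $p(cy)-p(y)\to0$ as $y\to0$, locally uniformly in $c\ne0$. Thus C3 holds on $\mathbb R$, and C1 holds with $\lambda=0$. Every Hadamard-differentiable functional has $\theta_\Gamma=0$. Yet the group $\{V=1\}$ has no MPE at $y=0$, because $t^{-1}\int_{-t}^0\phi p$ does not converge.

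Table 1 collects the criteria. Appendix B shows that the integrability of $\bar g$ cannot be relaxed.

**Table 1. Necessary and sufficient conditions for a regular MPE**

| Intervention | Response | Condition | Result |
|---|---|---|---|
| One-sided | Any under R1 | C1 and C2 | Theorem 1 |
| Two-sided | Any under R1 | C1 and C3 | Theorem 2(i) |
| One-sided | Bounded on one side, or tails obeying (3) | C1 and C3 | Theorem 2(ii) |
| One-sided, $S=\mathbb R$ | Bounded | C1 and Zygmund smoothness of all moments | Corollary 3 |

## 4 Applying Theorem 1 to Identification

WZZ identify the MPE through the local average structural derivative of Hoderlein and Mammen (2007). That step assumes a continuous joint density for the outcome and the unobserved structural derivative. The necessity half of Theorem 1 replaces this continuity by differentiability of an observed distribution function.

### 4.1 Single-Equation Model

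Suppose that $\varepsilon$ and $D$ are independent given $X$. We use the version $F_{Y|D,X}(y|d,x)=\mathbb P[m(d,x,\varepsilon)\le y\,|\,X=x]$.

**Assumption R2.** For almost every $(d,x)$, the outcomes $m(d+t,x,\varepsilon)$ satisfy Assumptions S1 and R1 with $J=0$ under the law of $\varepsilon$ given $X=x$. The bounds may depend on $(d,x)$.

**Proposition 1.** *Let conditional independence and Assumption R2 hold.*

*(i) Fix $(d,x)$ as in Assumption R2. If $F_{Y|D,X}(\cdot|\cdot,x)$ is differentiable at $(y,d)$, with $y$-derivative $f_{Y|D,X}(y|d,x)>0$, then*
$$\lim_{r\downarrow0}\mathbb E\big[\partial_dm(d,x,\varepsilon)\,\big|\,D=d,\ X=x,\ |Y-y|\le r\big]=-\frac{\partial_dF_{Y|D,X}(y|d,x)}{f_{Y|D,X}(y|d,x)}.$$

*(ii) Suppose that, for almost every $(d,x)$, this differentiability holds at Lebesgue-almost every $y$, with no positivity required. If Assumptions S1 and R1 and the statements in Theorem 1(ii) hold, then $\theta_{id}-J$ is the continuous version of $\mathbb E[\dot\pi(D)\,\partial_dF_{Y|D,X}(\cdot|D,X)]$.*

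### 4.2 Triangular System

Let $D=\chi(Z,X,\upsilon)$, with $\chi$ strictly monotone in the scalar $\upsilon$. Suppose $F_{\upsilon|X}$ is continuous and strictly increasing, and $(\varepsilon,\upsilon)$ is independent of $Z$ given $X$. Put $U=F_{D|Z,X}(D|Z,X)$. By Theorem 1 of Imbens and Newey (2009), $\varepsilon$ and $D$ are independent given $(X,U)$. Proposition 1 then applies with $(X,U)$ in place of $X$.

## 5 Conclusion

Under the size restrictions of Assumption R1, the structural representation of the MPE holds exactly when C1 and C2 hold. For two-sided policies, monotone responses or light tails, C2 reduces to Zygmund smoothness across response types, and the tail threshold (3) is sharp.

Two questions remain. We have not characterized outcomes whose density is unbounded or does not exist. We have also assumed that the jump term converges, and so have not studied cancellation between irregular jumps and irregular smooth responses.

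# Supplementary Appendix

## A Proofs of the Main Results

### A.1 Preliminaries

Let $\mathbb H$ be the open upper half-plane. Put $\tilde h_t=(F_{\tilde Y^t}-F_Y)/t$ for all $t>0$. Until Section A.7, the letter $x$ denotes a rescaled outcome.

**Lemma A.1.** *For each $\eta>0$, uniformly in $y$ as $t\downarrow0$,*
$$\tilde h_t(y-\eta t)-\bar f\eta-o(1)\le h_t(y)-J(y)\le\tilde h_t(y+\eta t)+\bar f\eta+o(1).\tag{A.1}$$
*Hence $h_t$ is regular on $S$ with value $\theta$ if and only if $\tilde h_t$ is regular on $S$ with value $\theta-J$.*

*Proof.* The distribution function of $\hat Y^t:=\tilde Y^t+R^t1\{|R^t|\le t\}$ is $F_{Y^t}-tJ_t$. Outside the event in R1(b),
$$\tilde Y^t\le y-\eta t\ \Longrightarrow\ \hat Y^t\le y\ \Longrightarrow\ \tilde Y^t\le y+\eta t.$$
Since $F_Y$ is $\bar f$-Lipschitz, (A.1) follows. Each $J_t$ vanishes at $\pm\infty$, so $J$ does too and is uniformly continuous. Replacing $y$ by $y\pm\eta t$ therefore gives matching bounds for $\tilde h_t$ in terms of $h_t$. Let $t\downarrow0$ and then $\eta\downarrow0$. ∎

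Call a Borel measure $\mu(dx,dv)$ on $\mathbb R^2$ *admissible* if, for all Borel sets $A$ and all $u>0$,
$$\mu(A\times\mathbb R)\le\bar f|A|,\qquad\mu(A\times\{|v|>u\})\le\bar g(u)|A|,$$
where $|A|$ is Lebesgue measure. For $s>0$, $z\in\mathbb H$ and nonreal $w$, define
$$H_\mu(s,\xi)=\int\big(1\{x+sv\le\xi\}-1\{x\le\xi\}\big)\,d\mu,\qquad C_\mu(z,w)=\int\frac{v}{(v+w)(x+z)^2}\,d\mu.$$
The function $H_\mu$ is right-continuous in $\xi$, and $C_\mu$ is analytic in each argument.

Let $\mu_{y,r}$ be $r^{-1}$ times the law of $((Y-y)/r,V)$. It is admissible, and for $\mu=\mu_{y,r}$ and $\alpha>0$,
$$H_\mu(s,\xi)=s\,\tilde h_{sr}(y+r\xi),\qquad C_\mu(i\alpha,ib)=\frac{\Delta_{\alpha r}(y,b)}{\alpha},\qquad\frac12\int_{|x|\le1}v\,d\mu=\lambda_r(y).\tag{A.2}$$

Put $\epsilon(M)=\int_0^\infty\bar g(\max\{u,M\})\,du$, which tends to zero as $M\to\infty$. Integrating the tail bound over $x$ gives
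$$\mu\{|x-\xi|\le s|v|\}\le2s\bar G,\qquad\mu\{|x-\xi|\le s|v|,\ |v|>M\}\le2s\,\epsilon(M).\tag{A.3}$$
In particular $|H_\mu(s,\xi)|\le2s\bar G$. Likewise $\int_{A\times\{|v|>M\}}|v|\,d\mu\le|A|\,\epsilon(M)$.

For a bounded interval $I$ we also have
$$\left|\frac1{|I|}\int_I\frac{H_\mu(s,\xi)}s\,d\xi+\frac1{|I|}\int_{I\times\mathbb R}v\,d\mu\right|\le\frac{4\bar fM^2s}{|I|}+3\epsilon(M).\tag{A.4}$$
To see this, consider $\int_I(1\{x+sv\le\xi\}-1\{x\le\xi\})\,d\xi+sv\,1\{x\in I\}$. For $|v|\le M$, it is at most $sM$ in absolute value, and it vanishes unless $x$ is within $sM$ of an endpoint of $I$. This gives the first term. The preceding bounds for $|v|>M$ give the second.

Every sequence of admissible measures has a vaguely convergent subsequence, $\mu_n\to\mu$. The limit is admissible, by lower semicontinuity on open sets and outer regularity. The tail bounds above are uniform in $n$, so truncation gives two facts.

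- **(F1)** $\int\psi\,d\mu_n\to\int\psi\,d\mu$ if $\psi$ is continuous $\mu$-almost everywhere and $|\psi|\le k(x)(1+|v|)$, with $k$ bounded and integrable.
- **(F2)** $H_{\mu_n}(s,\xi)\to H_\mu(s,\xi)$ if $\mu\{x+sv=\xi\}=0$.

A *local limit along $S$* is a vague limit of $\mu_{y_n,r_n}$ with $y_n\in S$ and $r_n\to0$. By (A.2), (F1) and the identity theorem in each variable,
$$\text{C2 holds on }S\iff C_\mu=0\text{ on }\mathbb H\times\mathbb H\text{ for every local limit }\mu\text{ along }S.\tag{A.5}$$

We need one more elementary fact.

- **(F3)** A bounded real function $k$ with $\int k(\xi)(\xi+\zeta)^{-2}d\xi=0$ for all $\zeta\in\mathbb H$ is constant almost everywhere. The same is true with exponent $-3$.

Up to constants, the real and imaginary parts of this integral are the partial derivatives of the Poisson integral of $k$. So the Poisson integral is constant, and so is $k$. If the integral with exponent $-3$ vanishes, the one with exponent $-2$ is constant in $\zeta$. It tends to zero as $\zeta\to i\infty$, so it vanishes too.

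The next lemma passes between $H_\mu$ and $C_\mu$ using only $s>0$.

**Lemma A.2.** *For admissible $\mu$ and $z,w\in\mathbb H$,*
$$C_\mu(z,w)=-6w\int_0^\infty\!\!\int_{\mathbb R}\frac{H_\mu(s,\xi)}{(\xi+z+sw)^4}\,d\xi\,ds,\tag{A.6}$$
*and, for every $s>0$,*
$$2\int_{\mathbb R}\frac{H_\mu(s,\xi)}{(\xi+z+sw)^3}\,d\xi=\frac1{2\pi i}\int_{\mathbb R}\frac{C_\mu(z-s\tau,w+\tau)}{w+\tau}\,d\tau.\tag{A.7}$$

*Proof.* For $A,B\in\mathbb H$, the Feynman parameter formula states that $\int_0^\infty2(A+sB)^{-3}ds=A^{-2}B^{-1}$. Take $A=x+z$, and subtract the case $B=w$ from the case $B=v+w$:
$$\frac{-v}{w(v+w)(x+z)^2}=\int_0^\infty\left[\frac2{(x+sv+z+sw)^3}-\frac2{(x+z+sw)^3}\right]ds.$$
The bracket equals
$$6\int\frac{1\{x+sv\le\xi\}-1\{x\le\xi\}}{(\xi+z+sw)^4}\,d\xi.$$
Integrating against $\mu$ gives (A.6). Fubini's theorem applies by (A.3), because $\int_0^\infty s(\operatorname{Im}z+s\operatorname{Im}w)^{-3}ds<\infty$.

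For (A.7), closing the contour in the lower half-plane gives
$$\int_{\mathbb R}\frac{d\tau}{(A-s\tau)^2(B+\tau)}=\frac{-2\pi i}{(A+sB)^2}.$$
The same subtraction yields
$$\frac1{(x+sv+z+sw)^2}-\frac1{(x+z+sw)^2}=\frac1{2\pi i}\int\frac{v}{(v+w+\tau)(w+\tau)}\,\frac{d\tau}{(x+z-s\tau)^2}.$$
As before, the $\mu$-integral of the left side is the left side of (A.7).

It remains to justify Fubini's theorem on the right. The first fraction under the integral equals $(w+\tau)^{-1}-(v+w+\tau)^{-1}$, so its modulus is at most $2/\operatorname{Im}w$. Its modulus is also at most $6|v|/\tau^2$ when $|\tau|\ge4|w|$ and $|v|\le|\tau|/2$. The $\mu$-integral of the absolute integrand is therefore bounded in $\tau$, and is $O(\tau^{-2}+\bar g(|\tau|/2))$ at infinity. This is integrable. ∎

**Lemma A.3.** *If $\mu$ is admissible and $C_\mu=0$ on $\mathbb H\times\mathbb H$, there is a constant $c$ such that*
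$$H_\mu(s,\xi)=-cs\quad\text{and}\quad\int_{I\times\mathbb R}v\,d\mu=c|I|$$
*for all $s>0$, all $\xi$ and all bounded intervals $I$.*

*Proof.* By (A.7), (F3) and right-continuity, $H_\mu(s,\xi)=k(s)$ does not depend on $\xi$. In (A.4), take $I=[-N,N]$ and let $N\to\infty$, then $M\to\infty$. This gives
$$\frac{k(s)}s=-\lim_{N\to\infty}\frac1{2N}\int_{|x|\le N}v\,d\mu,$$
which does not depend on $s$. Call it $-c$. For the second claim, fix $I$ in (A.4) and let $s\downarrow0$, then $M\to\infty$. ∎

### A.2 Proof of Theorem 1

*Step 1.* We show that C2 implies, for every $L$,
$$\sup_{y\in S,\ |\xi|\le L}\big|\tilde h_t(y+t\xi)+\lambda_t(y)\big|\to0.\tag{A.8}$$
Take $t_n\downarrow0$ and $y_n\in S$, and pass to a subsequence along which $\mu_n:=\mu_{y_n,t_n}\to\mu$. By (A.5) and Lemma A.3, $H_\mu(1,\cdot)\equiv-c$.

The jump of $H_\mu(1,\cdot)$ at $\xi$ is $\mu\{x+v=\xi\}$, so all these lines are $\mu$-null. By (F2), $H_{\mu_n}(1,\xi)\to-c$ for every $\xi$. The convergence is locally uniform because $H_{\mu_n}(1,\xi)+\bar f\xi$ is nondecreasing in $\xi$. By (F1) and Lemma A.3, $\lambda_{t_n}(y_n)\to c$. In view of (A.2), this proves (A.8).

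*Step 2: part (i).* If C1 and C2 hold, then (A.8) and Lemma A.1 give regularity with value $J-\lambda$.

Conversely, suppose the MPE is regular on $S$, and put $\tilde\theta=\theta_{id}-J$. Take $y_n\in S$ and $r_n\downarrow0$. By Lemma A.1 and (A.2),
$$H_{\mu_{y_n,r_n}}(s,\xi)-s\,\tilde\theta(y_n)\to0\quad\text{for every }s>0\text{ and }\xi.$$
This difference is at most $4s\bar G$ in absolute value. The kernel in (A.6) integrates to zero in $\xi$, so $s\tilde\theta(y_n)$ may be subtracted from $H_\mu$ there. Dominated convergence gives $\Delta_{r_n}(y_n,b)\to0$, which is C2. Then (A.8) gives $\lambda_t\to-\tilde\theta$ uniformly on $S$, which is C1.

Each $\lambda_r$ is Lipschitz, being a moving average of the bounded function $f_Y\mathbb E[V|Y=\cdot]$. Hence $\theta_{id}=J-\lambda$ is uniformly continuous on $S$. Since $F_{Y^t}=F_Y+th_t$ and $h_t\to\theta_{id}$ in $\ell^\infty(S)$, the formula for $\theta_\Gamma$ follows from the definition of the Hadamard derivative.

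*Step 3: (c) ⇒ (b) ⇒ (a).* By Lebesgue's differentiation theorem, C1 on $\mathbb R$ is equivalent to the existence of a uniformly continuous version of $f_Y\mathbb E[V|Y=\cdot]$. Thus (c) is equivalent to regularity on $\mathbb R$, which implies (b). Statement (b) implies (a) by definition.

*Step 4: (b) ⇒ (c).* Let $\theta$ be the uniform limit. It is right-continuous, has left limits and vanishes at $\pm\infty$. Fix $y$ and put $\kappa=\theta(y)-\theta(y-)$. By (A.1), as $r\downarrow0$,
$$H_{\mu_{y,r}}(s,\xi)\to s\big[\theta(y-)-J(y)+\kappa\,1\{\xi>0\}\big]\qquad(\xi\ne0).$$
By (A.6) and dominated convergence,
$$\Delta_r(y,b)\to-6ib\,\kappa\int_0^\infty\!\!\int_0^\infty\frac{s\,d\xi\,ds}{(\xi+i+ibs)^4}=\frac\kappa b.$$
But $|V/(V+ib)|\le1$, so $|\Delta_r(y,b)|\le\pi\bar f$ for every $b>0$. Hence $\kappa=0$. Thus $\theta$ is continuous, and therefore uniformly continuous. Together with (b), this gives regularity on $\mathbb R$.

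*Step 5: (a) ⇒ (b).* Evaluation functionals show that $h_t\to\theta$ pointwise. Suppose the convergence is not uniform. Then some sequence $h_{t_n}$, with $t_n\downarrow0$, has no convergent subsequence in $\ell^\infty(\mathbb R)$. After thinning, there is $\delta>0$ such that its terms are at distance at least $5\delta$ from one another and from zero. Following a standard bump construction, set
$$\Gamma(F)=\sup_n\big(\delta t_n-\|F-F_{Y^{t_n}}\|_\infty\big)_+.$$
Then $\Gamma(F_Y)=0$ and $\Gamma(F_{Y^{t_n}})\ge\delta t_n$. This contradicts (a) once we show that $\Gamma$ has Hadamard derivative zero at $F_Y$.

If it does not, there are $\gamma>0$, $s_j\downarrow0$ and $k_j\to k$ with $\Gamma(F_Y+s_jk_j)>\gamma s_j$. So there are indices $n_j$ with
$$s_j/t_{n_j}<\delta/\gamma,\qquad\big\|(s_j/t_{n_j})k_j-h_{t_{n_j}}\big\|_\infty<\delta.$$
Along a subsequence, $s_j/t_{n_j}\to c$, and eventually $\|ck-h_{t_{n_j}}\|_\infty<2\delta$. Separation forces $n_j$ to be eventually constant. Then $c=0$, which contradicts separation from zero. ∎

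### A.3 Proof of Theorem 2

We use three facts about the Hardy space $H^1$ of $\mathbb H$ (Garnett, 2007, Chapter II, Sections 3–4).

- **(H1)** (F. and M. Riesz.) A finite complex measure $\sigma$ on $\mathbb R$ with $\int(v+w)^{-1}\sigma(dv)=0$ for all $w\in\mathbb H$ has a density in $H^1$.
- **(H2)** An integrable $q\ge0$, not almost everywhere zero, is the modulus of an $H^1$ function if and only if $\int(1+v^2)^{-1}\log q(v)\,dv>-\infty$.
- **(H3)** Functions in $H^1$ integrate to zero over $\mathbb R$, and $H^1$ is closed under multiplication by bounded analytic functions on $\mathbb H$.

For admissible $\mu$ and $a\in\mathcal A$, the signed measure $\mu_a(A):=\int_{A\times\mathbb R}a(v)\,d\mu$ has a bounded density. Call $\mu$ *flat* if every $\mu_a$ is a multiple of Lebesgue measure. If $\mu_{y_n,r_n}\to\mu$, then (F1) gives, for $\rho>0$ and locally uniformly in $\xi$,
$$\rho\,N_{\rho r_n}(y_n+r_n\xi;a)\to\mu_a((\xi,\xi+\rho])-\mu_a((\xi-\rho,\xi]).$$
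A continuous function whose second differences all vanish is affine. Hence C3 holds on $S$ if and only if all local limits along $S$ are flat.

For $z\in\mathbb H$, define the finite complex measure $\sigma_z(B)=\int_{\mathbb R\times B}v(x+z)^{-2}d\mu$. Then
$$C_\mu(z,w)=\int(v+w)^{-1}\sigma_z(dv).$$
If $\sigma_z=0$ for all $z$, then $\int(x+z)^{-2}\mu_a(dx)=0$ for all $a\in\mathcal A$. In that case $\mu$ is flat by (F3).

*(i)* If $\mu$ is flat, the real and imaginary parts of $v/(v+w)$ belong to $\mathcal A$, so $C_\mu(z,w)=0$ for every nonreal $w$. By (A.5), vanishing for $w$ in the upper and lower half-planes corresponds to C2 for $V$ and for $-V$, respectively. Conversely, under these two conditions the Cauchy transform of $\sigma_z$ vanishes off the real line. Stieltjes inversion gives $\sigma_z=0$. The second claim follows from Theorem 1, since C1 is unaffected by the sign of $V$.

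*(ii)* By (i), C3 implies C2. Assume C2, and let $\mu$ be a local limit. By (H1), $\sigma_z$ has a density $k\in H^1$. If $V$ is bounded on one side, then $k$ vanishes on a half-line, and $k=0$ by (H2).

Suppose instead that (3) holds. Admissibility gives $\int_n^{n+1}|k|\le\pi(n+1)\bar g(n)/\operatorname{Im}z$ for $n\ge1$. Put $c_n=\int_n^{n+1}(1+v^2)^{-1}dv$, which is of order $n^{-2}$. By Jensen's inequality, for a constant $K$,
$$\int_n^{n+1}\frac{\log|k(v)|}{1+v^2}\,dv\le c_n\log\big(K(n+1)\bar g(n)\big).$$
The right side sums to $-\infty$, by (3) and the monotonicity of $\bar g$. So again $k=0$ by (H2). Every local limit is therefore flat.

*(iii)* Let $q$ be the probability density proportional to $\min\{1,\bar g(|v|)\}/(1+v^2)$. Since (3) fails, (H2) provides $k\in H^1$ with $|k|=q$. On the lower half-plane define
$$\psi(y)=\frac{y^{-i}}{(y-i)^2},\qquad\arg y\in[-\pi,0].$$
This function is bounded and analytic there, and $|\psi(y)|\le(1+y^2)^{-1}$ for real $y\neq0$. Hence
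$$p(y,v):=\frac1\pi\left[\frac{q(v)}{1+y^2}+\operatorname{Re}\big(\psi(y)k(v)\big)\right]\ge0.$$
For $t\ge0$ and $y\ne0$, the map $v\mapsto\psi(y-tv)$ is bounded and analytic on $\mathbb H$. By (H3), $\int\psi(y-tv)k(v)\,dv=0$.

It follows that $p$ is a probability density. It also follows that, under $p$ and for every $t\ge0$, $Y+tV$ has the same law as when $Y$ is standard Cauchy and $V$ is independent of $Y$ with density $q$. Both models satisfy R1(a) with a multiple of $\bar g$. The independent model satisfies C1 and C3 on $\mathbb R$, so its MPE is regular on $\mathbb R$. The same is then true under $p$.

Choose $a\in\mathcal A$ with $A:=\int ak\ne0$. For $y<0$ we have $y^{-i}=e^{-\pi}|y|^{-i}$. Thus, under $p$,
$$N_r(0;a)=-\frac{1-e^{-\pi}}\pi\operatorname{Re}\frac{A\,r^{-i}}{1-i}+o(1),$$
which does not tend to zero. So C3 fails on $\{0\}$, and by (i) the MPE of the reversal $Y-tV$ is not regular there. Finally, multiplying $Y$ by a large constant preserves these properties and makes R1(a) hold with $\bar g$ itself. ∎

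### A.4 Proof of Corollary 1

Write $f=f_Y(q_\tau)$ and $\Phi_t(\xi)=t^{-1}[F_{Y^t}(q_\tau+t\xi)-\tau]$. Locally uniformly in $\xi$,
$$\Phi_t(\xi)=h_t(q_\tau+t\xi)+f\xi+o(1).$$
Since $\Phi_t$ is monotone, regularity on $\{q_\tau\}$ with value $\theta$ is equivalent to $\Phi_t(\xi)\to\theta+f\xi$ for all $\xi$. This holds if and only if the generalized inverses $t^{-1}[Q_{\tau+tu}(F_{Y^t})-q_\tau]$ converge to $(u-\theta)/f$ for all $u$. Also $t^{-1}[Q_{\tau+tu}(F_Y)-q_\tau]\to u/f$. So regularity is equivalent to the stated convergence, with limit $-\theta/f$. Now apply Theorem 1(i), using $\mathbb P[|Y-q_\tau|\le r]/(2r)\to f$. ∎

### A.5 Proof of Corollary 2

Take $\bar f$ and $\bar g$ common to all coordinates. Each pair $(Y_{\mathbf y},V_{\mathbf y})$ satisfies R1(a) with $k\bar f$ and $k\bar g$. We claim that
$$\sup_{\mathbf y}\big|\mathbb P[\mathbf Y+t\mathbf V\le\mathbf y]-\mathbb P[Y_{\mathbf y}+tV_{\mathbf y}\le0]\big|=o(t).$$
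By (A.3), outside an event of probability at most $2kt\,\epsilon(M)$, no coordinate with $|Y_j-y_j|>Mt$ crosses $y_j$. The two events in the claim differ only if the maximizing coordinate ends at or below its threshold while another ends above its own. Off the exceptional event, both coordinates must then start within $Mt$ of their thresholds. This has probability $o(t)$. Letting $M\to\infty$ proves the claim.

Let $\mathbf 1=(1,\dots,1)$, and let $h_t$ now be the quotient for the joint distribution function. Replacing $\mathbf y$ by $\mathbf y+\xi\mathbf 1$ subtracts $\xi$ from $Y_{\mathbf y}$ and leaves $V_{\mathbf y}$ unchanged. The claim and (1) therefore give (A.1) for $\xi\mapsto h_t(\mathbf y+\xi\mathbf 1)$, with $J=0$, uniformly in $\mathbf y$.

Steps 1 and 2 of Section A.2 use only sequences of admissible measures, so the pair may change with $n$. Thus the stated conditions are equivalent to
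$$\sup_{\mathbf y,\ |\xi|\le L}|h_t(\mathbf y+t\xi\mathbf 1)-\theta(\mathbf y)|\to0\quad\text{for every }L,$$
and $\theta$ is then as stated.

This property follows from uniform convergence to a uniformly continuous limit. Conversely, it implies uniform convergence. If $\max_j|y_j'-y_j|\le\eta t$, monotonicity gives $h_t(\mathbf y')\le h_t(\mathbf y+\eta t\mathbf 1)+2k\bar f\eta$. Hence $\theta(\mathbf y')\le\theta(\mathbf y)+2k\bar f\eta+o(1)$ uniformly, and $\theta$ is uniformly continuous. ∎

### A.6 Proof of Corollary 3

Let $|V|\le M$. By Theorem 2(ii), C2 may be replaced by C3. We have $|N_r(y;a)|\le2\bar f\sup_{[-M,M]}|a|$. By the Stone–Weierstrass theorem, the span of $\{v^n:n\ge2\}$ is dense in the continuous functions on $[-M,M]$ that vanish at zero. This proves the equivalence.

For the last claim, let $Y$ be standard normal. Give $V$ one compactly supported law when $Y>0$ and a different one when $Y\le0$, with the same first $n_0$ moments. The conditions up to exponent $n_0$ hold, but C3 fails at zero. ∎

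### A.7 Proof of Proposition 1

For the conditional model in Assumption R2, differentiability at $(y,d)$ gives
$$F_{Y|D,X}(y+t\xi|d+t,x)-F_{Y|D,X}(y+t\xi|d,x)=t\,\partial_dF_{Y|D,X}(y|d,x)+o(t),$$
locally uniformly in $\xi$. So the MPE of that model is regular on $\{y\}$. By the necessity half of Theorem 1(i),
$$\frac1{2r}\,\mathbb E\big[\partial_dm(d,x,\varepsilon)1\{|Y-y|\le r\}\,\big|\,D=d,X=x\big]\to-\partial_dF_{Y|D,X}(y|d,x).$$
Dividing by $(2r)^{-1}\mathbb P[|Y-y|\le r\,|\,D=d,X=x]$ proves (i).

For (ii), Lebesgue's differentiation theorem identifies the limit in the last display with $f_{Y|D,X}(y|d,x)\,\mathbb E[\partial_dm\,|\,D=d,X=x,Y=y]$ for almost every $y$. For bounded Borel $A$, R1(a) gives $\mathbb E[|V|1\{Y\in A\}]<\infty$. Fubini's theorem then yields
$$\mathbb E[V1\{Y\in A\}]=-\int_A\mathbb E\big[\dot\pi(D)\,\partial_dF_{Y|D,X}(y|D,X)\big]\,dy.$$
The result follows from (2). ∎

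## B Additional Results

**Proposition B.1 (Sharpness of the Tail Bound).** *Let $\bar g$ be nonincreasing with $\int_1^\infty\bar g=\infty$. There is a model with $Y^t=Y+tV$ and $Y$ standard normal that obeys the inequality in R1(a) and satisfies C1, C2 and C3 on $\mathbb R$, but whose MPE is not regular on $\{0\}$.*

*Proof.* For each $n\geq1$, $\int_5^\infty\min\{\bar g(u),1/(nu)\}\,du=\infty$. This is clear if the minimum eventually equals $\bar g$. Otherwise $\bar g(u)\ge1/(nu)$ for arbitrarily large $u$, and each such $u$ contributes at least $1/(2n)$ over $[u/2,u]$.

We can therefore choose continuous probability densities $p_n(u)\le\min\{\bar g(u),1/(nu)\}$, supported in compact intervals $K_n\subset[5,\infty)$. Choose $t_n\downarrow0$ so that the intervals $I_n=-t_nK_n$ are disjoint, lie in $[-1,0)$ and approach zero. Given $Y=y\in I_n$, let $V=-y/t_n$ with probability $p_n(-y/t_n)/\phi(y)$, which is less than one. Let $V=0$ in all other cases.

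The tail inequality holds because $\bar g$ is nonincreasing. For $a\in\mathcal A$ or $a(v)=v$, the function $f_Y(y)\,\mathbb E[a(V)|Y=y]$ equals $(ap_n)(-y/t_n)$ on $I_n$ and zero elsewhere. It is $O(1/n)$ on $I_n$, so it is bounded and uniformly continuous. This gives C1, C2 and C3 on $\mathbb R$.

At $t=t_n$, all responders in $I_n$ arrive at zero, and their total mass is $t_n$. Hence $h_{t_n}$ has a jump of size at least one at zero, which rules out regularity there. ∎
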